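# Optimal Inapproximability of Batch Variance, Even with Known Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of $n$ vectors is often estimated from a small weighted batch. Importance sampling is the best way to draw the batch independently, while dependent draws can do much better and sometimes remove the variance altogether. Mariet, Robinson, Smith, Sra and Jegelka expressed the variance through first- and second-order marginals, and showed that deciding whether given marginals are exactly realizable is NP-hard. We strengthen this to an optimal gap theorem. For every $\delta>0$, given $n$ unit vectors and candidate marginals for batches of size $k\le n^\delta$, it is NP-hard to decide whether a) the marginals belong to a distribution with zero variance, or b) for every $m\le n^{1-\delta}$, every distribution over batches of size $m$ has at least $1-\delta$ times the variance of importance sampling with $m$ draws. The reduction is deterministic, and the result holds for marginals of any fixed order.

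## 1. Introduction and related work

Stochastic gradient methods replace an average over the training set by an unbiased estimate from a batch, and their progress depends on the variance of that estimate. The same problem arises in survey sampling, where the most balanced design is currently sought by heuristics [11].

Mariet et al. [14] showed that importance sampling has the least variance among samplers that make independent, identically distributed draws. They also showed, building on [19], that it is NP-hard to recognize the first- and second-order marginals of fixed-size batches. That theorem concerns exact realizability. It leaves room for an algorithm that realizes good marginals approximately, or that compensates with a larger batch. We therefore ask: *if a small batch with zero variance exists, can an efficient sampler do any better than importance sampling?*

The closest earlier results leave this open. Joshi et al. [12, Theorem A.2] proved that it is NP-hard to decide whether some half of a point set has exactly the right mean. Zhang [21] and Rao and Zhang [17] proved that, for prescribed first-order marginals, it is NP-hard to distinguish zero covariance from covariance whose operator norm exceeds a positive constant. These results neither reach the variance of importance sampling nor allow a much larger batch. Almost-polynomial gaps are known for sparse regression [8] and subspace distortion [2] under quasi-polynomial hardness assumptions. Those results concern a single sparse vector, whereas an unbiased sampler must cover every point.

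**Contributions.** For batches drawn with or without replacement, we show:

- Realizable zero-variance marginals are NP-hard to distinguish from instances on which importance sampling is $(1-\delta)$-optimal.
- This remains true if the batch may grow from $n^\delta$ to $n^{1-\delta}$ points, with arbitrary marginals and nonnegative weights.
- In the worst case, importance sampling is therefore optimal up to a factor $1-\delta$ among polynomial-time samplers with polynomially bounded weights, unless $\mathrm{NP}=\mathrm{RP}$. This holds even when the sampler is given the optimal marginals.

**Notation.** As in [14], $\mathcal P_{n,k}$ and $\mathcal Q_{n,k}$ denote the distributions over multisets and over subsets of $[n]$ of size $k$. Vectors are given by their rational Gram matrix. Unmarked norms are Euclidean, and $f(T)=\sum_{b\in T}f_b$.

## 2. Batch variance and realizable counts

Let $x_1,\dots,x_n$ have mean $\mu$. An *$m$-point estimator* is a sum $\sum_i w_ix_i$, where $w$ is a random nonnegative vector with at most $m$ nonzero entries and $\mathbb E[w_i]=1/n$ for all $i$. This includes the estimator $\mu_p(S)$ of [14] for $p\in\mathcal P_{n,m}$. Its weights are $w_i=c_i(S)/(n\bar c_i)$, where $c_i(S)$ is the multiplicity of $i$ in $S$ and $\bar c_i=\mathbb E[c_i]>0$. With $\bar c_{ij}=\mathbb E[c_ic_j]$,

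$$\mathbb E\big[\|\mu_p(S)\|^2\big]=\frac1{n^2}\sum_{i,j}\frac{\bar c_{ij}}{\bar c_i\bar c_j}\,x_i^\top x_j. \tag{1}$$

Our instances consist of unit vectors with $\mu=0$. Then (1) is the variance, and importance sampling with $m$ draws has variance exactly $1/m$.

A *table of order $\ell$* lists a number $\bar c_I$ for every $I\subseteq[n]$ with $|I|\le\ell$. A distribution $p\in\mathcal Q_{n,k}$ *realizes* the table if $p(I\subseteq S)=\bar c_I$ for all such $I$. The right-hand side of (1), with $\bar c_{ii}=\bar c_i$, is the *value* of the table.

**Theorem 1.** *Fix $\delta\in(0,1/2)$ and $\ell\ge2$. Consider inputs consisting of $n$ unit vectors with mean zero, an integer $1\le k\le n^\delta$, and a table of order $\ell$ with all $\bar c_i=k/n$ and value zero. It is NP-hard, under deterministic polynomial-time reductions, to distinguish the following cases.*

- *(Yes) Some $p\in\mathcal Q_{n,k}$ realizes the table. In particular, $\mu_p$ has variance zero.*
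- *(No) For every $m\le n^{1-\delta}$, every $m$-point estimator has variance at least $(1-\delta)/m$.*

Theorem 1 contains the hardness theorem for $\mathcal Q_{2n,n}$ in [14, Corollary 3]. Indeed, the table is not realizable in the No case, and adding $n-2k$ items that are always sampled makes the batch half of the ground set.

All three parameters are best possible up to $\delta$. Importance sampling achieves $1/m$, and the batch of size $n$ has variance zero. Realizability is a linear program of size $n^{O(k+\ell)}$, so hardness with $k=n^{o(1)}$ would give subexponential algorithms for NP.

### 2.1 Efficient samplers cannot beat importance sampling

**Corollary 2.** *Fix $\delta$ and $\ell$. Suppose that on every Yes instance, a randomized polynomial-time algorithm samples the weights of an $m$-point estimator with $m\le n^{1-\delta}$, weights at most $n^{O(1)}$, and variance at most $(1-2\delta)/m$. Then $\mathrm{NP}=\mathrm{RP}$.*

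For $\mu_p$, the condition on the weights only asks that $\bar c_i\ge n^{-O(1)}$. Under that condition, the corollary covers every parametric family that is learned and sampled in polynomial time, including determinantal point processes.

### 2.2 Linear systems whose nonnegative solutions are spread out

We reduce from gap 3-coloring. By Petrank [16] (see also [9]), there is a constant $\gamma_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic. By taking disjoint copies, we may assume that the graph is sufficiently large.

A *system* consists of a finite set of *labels* partitioned into *clouds*, a nonempty family of *main* clouds, and a rational subspace $H$ of vectors indexed by the labels. We write $\mathcal M$ for the set of labels in main clouds. A *transversal* contains one label from each cloud, and it is *valid* if its indicator lies in $H$. The *uniform vector* $f^\circ$ equals $1/|C|$ on each cloud $C$.

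**Proposition 3.** *Fix $\ell\ge2$ and $\varepsilon\in(0,1/2]$. From a sufficiently large graph $G$ one can compute in polynomial time:*

- *integers $Q\ge|E(G)|$ and $R_0\in[Q,Q^{1+\varepsilon}]$;*
- *a system with at most $Q^\varepsilon$ clouds, in which main cloud sizes divide $R_0$ and all cloud sizes divide $R_0Q^3$;*
- *a rational number for each set of at most $\ell$ labels.*

*These have the following properties.*

*(a) If $G$ is 3-colorable, there is a random valid transversal that is uniform on each cloud and contains each set of at most $\ell$ labels with the computed probability.*

*(b) If $G$ is far, then $f(T)\le\varepsilon f(\mathcal M)$ for every nonnegative $f\in H$ and every $T\subseteq\mathcal M$ with $|T|\le Q^{1-\varepsilon}$.*

The construction uses two hash trees, each of depth $O(\sqrt{\log |G|})$. The outer tree hashes an encoded coloring. The inner tree hashes the part of the outer tree needed to check a few constraints. If the inner hash often lies in a short list, both trees can be inverted, and a good coloring is recovered. Each level has $2^{O(\sqrt{\log|G|})}$ seeds, so the total number of seeds is polynomial.

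Several ingredients are borrowed. Hash trees are due to Wegman and Carter [20] and Merkle [15], and Kilian [13] used them to open a proof locally. Recursion on short lists of local assignments appears in Dinur et al. [5]. Hiding a witness from local views goes back to Dwork et al. [6], and Feige and Kilian [7] used zero-knowledge ideas to cover all labels in a hardness reduction. Our hash functions are the expanders of Guruswami, Umans and Vadhan [10].

### 2.3 From spread solutions to unit vectors

Proposition 3 controls about $Q$ of roughly $Q^4$ labels. A product construction brings these exponents together.

Fix an integer $r\le1/\varepsilon$. A *product label* is an $r$-tuple of labels with at most one coordinate outside $\mathcal M$. It is *main* if it lies in $\mathcal M^r$. Product clouds are the corresponding products of clouds. A *line* is obtained by fixing $r-1$ coordinates in $\mathcal M$ and letting the remaining coordinate range over all labels. Let $\Pi$ be the orthogonal projection onto $H^\perp$, and define
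$$Bf=\big(\Pi (f|_\lambda)\big)_{\text{lines }\lambda}.$$
Each product label lies on at most $r$ lines, so each column of $B$ has squared norm at most $r$.

**Lemma 4.** *Suppose that $G$ is far and $f^\circ\in H$. For every nonnegative vector $f$ on product labels and every $T\subseteq\mathcal M^r$ with $|T|\le Q^{r-1}$,*
$$f(T)\le r\varepsilon\, f(\mathcal M^r)+4Q^5\sqrt{|T|}\,\|Bf\|. \tag{2}$$

To obtain the ground set, we replace each product label by a regular simplex and append a small multiple of its column of $B$ to every vertex. This is related to the duplication of variables in Arora et al. [1]. A batch can gain on importance sampling only by placing substantial weight on simplices that it fills to a substantial fraction. There are few such simplices, so (2) forces a large error in the appended coordinates.

## 3. Conclusion and future work

Low-order marginals determine the variance of a batch. In the worst case, however, knowing the optimal marginals does not let an efficient sampler improve on importance sampling by any constant factor, even with a batch of nearly linear size.

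Our proof uses nonnegative weights and high-dimensional vectors. It leaves open the case of signed weights, and the question of which assumptions on gradients allow efficient variance reduction.

## References

[1] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. On non-approximability for quadratic programs. *FOCS*, 2005.

[2] V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.

[3] H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh. Are bitvectors optimal? *SIAM J. Computing*, 31(6), 2002.

[4] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[5] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23(2), 2003.

[6] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.

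[7] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Computer and System Sciences*, 57(2), 1998.

[8] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

[9] V. Guruswami and A. K. Sinop. Improved inapproximability results for maximum k-colorable subgraph. *Theory of Computing*, 9, 2013.

[10] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[11] C. Hasler, E. Eustache, and Y. Tillé. In search of the most balanced sampling design. arXiv:2607.26544, 2026.

[12] S. Joshi, R. V. Kommaraju, J. M. Phillips, and S. Venkatasubramanian. Comparing distributions and shapes using the kernel distance. arXiv:1001.0591, 2010.

[13] J. Kilian. A note on efficient zero-knowledge proofs and arguments. *STOC*, 1992.

[14] Z. Mariet, J. Robinson, J. Smith, S. Sra, and S. Jegelka. Optimal batch variance with second-order marginals.

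[15] R. Merkle. A digital signature based on a conventional encryption function. *CRYPTO*, 1987.

[16] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4, 1994.

[17] A. B. Rao and P. Zhang. On distributional discrepancy for experimental design with general assignment probabilities. arXiv:2411.02956, 2024.

[18] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[19] D. Sontag and T. Jaakkola. On iteratively constraining the marginal polytope for approximate inference and MAP, 2007.

[20] M. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Computer and System Sciences*, 22(3), 1981.

[21] P. Zhang. Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658, 2022.

## Appendix A. Proofs

### A.1 Constraints with known local marginals

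**Lemma 5.** *For each $\ell$ there is a $\gamma>0$ and a polynomial-time map from graphs $G$ to sets of constraints over $\mathbb F_3$ with the following properties.*

1. *Each constraint involves at most five variables, and its number of satisfying assignments divides $54$.*
2. *If $G$ is far, every assignment violates at least a $\gamma$ fraction of the constraints.*
3. *If $G$ is 3-colorable, there is a random satisfying assignment that is uniform on the satisfying assignments of each constraint. The joint law of any $5\ell$ of its variables can be computed in polynomial time from $G$ alone.*

*Proof.* Let $J=5\ell+1$. Each vertex $v$ has variables $z_{v,1},\dots,z_{v,J}$, called shares, whose sum is its color. Each edge $uv$ has its own variables $d_{j,i},\sigma_j,b_{j,i},y_i$ and the constraints

$$\begin{aligned}
&d_{0,i}=z_{u,i}-z_{v,i} &&(i\in[J]),\\
&\sigma_j\ne0\ \text{ and }\ d_{j,i}=\sigma_jd_{j-1,i}+b_{j,i}-b_{j,i+1} &&(i,j\in[J]),\\
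&y_i=y_{i-1}+d_{J,i} &&(2\le i\le J).
\end{aligned}$$

Here $b_{j,J+1}$ means $b_{j,1}$, $y_1$ means $d_{J,1}$, and the constraint for $y_J$ also requires $y_J\neq0$. Each constraint has $9$, $54$ or $6$ satisfying assignments. If all constraints of an edge hold, then $y_J$ is, up to sign, the difference of the two colors, so the colors differ. This proves the first two claims.

Given a proper coloring, choose the shares uniformly subject to their sums. Choose the signs $\sigma_j$ and the masks $b_{j,i}$ independently and uniformly, and solve for the other variables. Call $(\sigma_j,b_{j,\cdot})$ *step $j$* of the edge. Conditionally on the shares and on all other steps, the row $d_{j,\cdot}$ is uniform among vectors with nonzero sum. Any $J-1$ entries of such a row are uniform and independent of its sum. Together with the independence of the steps and of the shares of different vertices, this gives uniformity on each constraint.

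Now fix at most $5\ell$ observed variables. For each edge, select a step $j$ none of whose variables is observed. The selected rows are independent of each other, of the shares, and of the unselected steps. Later rows and the $y_i$ are functions of the selected row and later steps. An earlier entry $d_{j',i}$ is a function of $z_{u,i}$, $z_{v,i}$ and earlier steps. Thus fewer than $J$ shares of any vertex are involved, and these are independent and uniform. The observed law can therefore be computed by a constant-size enumeration that does not use the coloring. ∎

### A.2 Hash functions that can be inverted on a list

Choose a constant $s$ with $(1-\gamma)^s\le\varepsilon/2$, and take $s$ disjoint copies of the constraints in Lemma 5. A *test* $\tau$ consists of one constraint from each copy. Its at most $5s$ variables are the *tested* variables. If $G$ is far, every assignment passes at most an $\varepsilon/2$ fraction of the tests.

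Let $N$ be the total number of variables and constraints, and let $e$ be the least integer with $3^{e^2}\ge N$. Fix integers $g\ge8/\varepsilon$ and $\kappa\ge(s+16)/\varepsilon$. Set
$$a=3^e,\qquad K=a^{g+4},\qquad \Sigma=\mathbb F_K^{\kappa e},\qquad Q=|\Sigma|,\qquad \Lambda=a^{g\kappa e},\qquad \eta=a^{-2}.$$
Then $N\le Q\le N^{O(1)}$. Throughout, $e$ is sufficiently large in terms of the constants. Since $(2K)^{2e+2}\le K^{8e}=Q^{8/\kappa}$ and $\Lambda=Q^{g/(g+4)}$,
$$(2K)^{2e+2}\,Q^{1-\varepsilon}\le\Lambda. \tag{3}$$

We use the following result [10, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $\nu$ over $\mathbb F_K$. For a polynomial $P$ of degree less than $\nu$ and a seed $t\in\mathbb F_K$, let
$$h_t(P)=\big((P^{q^i}\bmod E)(t)\big)_{0\le i<d}.$$
Then every set $S$ of at most $q^d$ such polynomials produces at least $\big(K-(\nu-1)(q-1)d\big)|S|$ distinct pairs $(t,h_t(P))$.

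Take $d=\kappa e$, $\nu=ad$ and $q=a^g$. The polynomial $E$ can be found in deterministic polynomial time [18]. We obtain maps $h_t:\Sigma^a\to\Sigma$, which are $\mathbb F_3$-linear because $q$ is a power of the characteristic (an observation from [4]). Since $\nu qd\le a^{g+2}=\eta K$,
$$\sum_t|h_t(S)|\ge(1-\eta)K|S|\qquad\text{whenever }|S|\le\Lambda. \tag{4}$$

The next lemma is a standard type of consequence of lossless expansion; compare [3].

**Lemma 6.** *Let $A\subseteq\Sigma$ satisfy $K|A|<\Lambda$. There are maps $\psi_t:\Sigma\to\Sigma^a$ such that, for every $\omega\in\Sigma^a$, at most $\eta K$ seeds $t$ satisfy both $h_t(\omega)\in A$ and $\psi_t(h_t(\omega))\ne\omega$.*

*Proof.* Let $S$ be the set of $\omega$ with $h_t(\omega)\in A$ for more than $\eta K$ seeds. Only these $\omega$ need attention. If $S$ had a subset of size $\Lambda$, then (4) would give
$$(K-\eta K)\Lambda\le K|A|+(K-\eta K-1)\Lambda,$$
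contrary to the hypothesis. Hence (4) applies to every subset of $S$. By Hall's theorem, each $\omega\in S$ can be assigned $K-\eta K$ of its pairs $(t,h_t(\omega))$, with no pair assigned twice. Set $\psi_t(z)=\omega$ if $(t,z)$ is assigned to $\omega$, and $\psi_t(z)=0$ if it is unassigned. ∎

We also need an $\mathbb F_3$-linear functional $\varphi$ on $\Sigma^{\ell+1}\times\{0\}\subseteq\Sigma^a$ with the following property: for any $\ell$ seeds, $\varphi$ does not vanish on the common kernel of the corresponding maps $h_t$ in this space. Each choice of seeds excludes at most $Q^\ell$ functionals, and $K^\ell Q^\ell<Q^{\ell+1}$. Exhaustive search therefore finds $\varphi$ in polynomial time. We write $h_\star:\Sigma^a\to\mathbb F_3\subseteq\Sigma$ for $\varphi$ applied to the first $\ell+1$ entries.

### A.3 Proof of Proposition 3: construction and completeness

**The outer tree.** Add dummy variables, with value zero, until there are $a^e$ variables. Place them at the bottom nodes of a complete $a$-ary tree. Bottom nodes have height $1$ and the root has height $e+1$.

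An *encoding* of an assignment gives each bottom node $u$ an input $X_u\in\Sigma^{\ell+1}\times\{0\}$ such that $\varphi(X_u)$ is the value of its variable. Given seeds $\xi\in\mathbb F_K^{e+1}$, a node $u$ of height $j$ outputs $h_{\xi_j}(X_u)$. The input of a higher node is the list of its children's outputs. Thus the input at height $j$ depends on the seeds only through $\xi_1,\dots,\xi_{j-1}$.

Let $U_\tau$ be the set of nodes on the paths from the tested variables to the root, so that $|U_\tau|\le5s(e+1)$. The *opening* $(\xi,\tau)$ is the concatenation of the blocks $X_u$, $u\in U_\tau$, padded with zeros to $4^e$ entries of $\Sigma$. This is possible because $5s(e+1)3^e\le4^e$.

**The inner tree.** Place the entries of the opening at the leaves, of height $0$, of a binary tree of height $2e$. Given $\theta\in\mathbb F_K^{2e}$, a node $v$ of height $i$ with children $v0,v1$ has value
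$$Z_v^\theta=h_{\theta_i}(Z_{v0}^\theta,Z_{v1}^\theta,0,\dots,0).$$
Write $Z^\theta$ for the value at the root.

**Symbols and clouds.** Each opening has the following *symbols*, all of which are linear functions of the encoding:

- the values $Z_v^\theta$, including the leaves, where a symbol at height $i$ is indexed by $v$ and $\theta_1,\dots,\theta_i$ only;
- the prefix hashes $Y_{u,t,i}=h_t(X_{u,1},\dots,X_{u,i},0,\dots,0)$, for $u\in U_\tau$, $t\in\mathbb F_K\cup\{\star\}$ and $0\le i\le a$.

We abbreviate $Y_{u,t}=Y_{u,t,a}$.

There is one cloud for each opening and each set of at most four of its symbols. The cloud is main if this set is $\{Z^\theta\}$ for some $\theta$. A label records values of the tested variables and of the cloud's symbols. We include exactly those labels that arise from an encoding of an assignment that passes $\tau$ and is zero on the untested variables. In particular, every identity among these quantities that holds for all encodings holds on every label.

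There are at most $K^{(s+2)e}$ openings, and each has fewer than $K^{3e}$ symbols. Hence there are at most $K^{(s+14)e}\le Q^\varepsilon$ clouds. For fixed tested values, the symbols of a cloud range over a coset of an $\mathbb F_3$-subspace, and this subspace does not depend on the tested values. The cloud sizes therefore divide $54^sQ^4$, and the main cloud sizes divide $R_0=54^sQ\le Q^{1+\varepsilon}$. All labels can be listed by Gaussian elimination.

**The subspace.** View a vector $f$ as a signed measure on each cloud. The space $H$ is defined by three families of homogeneous linear equations.

- (H1) All clouds have the same total mass.
- (H2) Within an opening, the measure for a set of symbols is the marginal of the measure for any larger set.
- (H3) For $u$ of height $j$ and $t\in\mathbb F_K$, the marginal of $Y_{u,t}$ is the same in all openings that have $u\in U_\tau$ and share $\xi_1,\dots,\xi_{j-1}$.

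**Proof of (a).** Draw the assignment of Lemma 5 independently in each copy, and then draw a uniformly random encoding of it.

Consider $\ell$ openings and a variable $u$ tested by none of them. Their symbols depend on $X_u$ only through its hashes under their $\ell$ first seeds. Some vector in the common kernel of these hashes has $\varphi=1$. Translating $X_u$ by this vector shows that the joint law of the hashes does not depend on the value of $u$. We may therefore set all such variables to zero without changing the joint law of the symbols and tested values.

The law of any $\ell$ clouds is thus a mixture of uniform distributions on computable affine subspaces, indexed by the tested values. At most $5\ell$ variables are tested in each copy, so Lemma 5 supplies the mixture weights. The reduction carries out this computation for every $G$ and lists the results.

Applied to one cloud, the same argument shows that the recorded values are uniform on its labels. The resulting transversal satisfies (H1)–(H3) because all its labels come from one encoding. ∎

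### A.4 Proof of Proposition 3: soundness

Let $G$ be far and let $f\in H$ be nonnegative and nonzero. By (H1), we may scale $f$ so that each cloud carries a probability distribution. Let $A\subseteq\Sigma$ be the set of root values appearing in $T$, so that $|A|\le Q^{1-\varepsilon}$. It suffices to prove
$$\mathbb E_{\tau,\xi,\theta}\Pr[Z^\theta\in A]\le\varepsilon, \tag{5}$$
where $\tau,\xi,\theta$ are independent and uniform.

Fix $\tau$ until the end of Step 4. We drop the superscript $\theta$ from symbols and write
$$\langle F\rangle=\mathbb E_{\xi,\theta}\Pr[Z\in A\text{ and }F].$$
The distributions on different clouds need not come from one joint distribution. Every union bound below takes place in a single cloud, and (H2) makes the probability of an event independent of the cloud used to compute it.

**Step 1: decoding the inner tree.** Set $A_{2e}=A$. For $i=2e,\dots,1$, apply Lemma 6 to $A_i$ to obtain maps $\psi^i_t$. Let $A_{i-1}$ consist of the first two entries of all $\psi^i_t(z)$ with $t\in\mathbb F_K$ and $z\in A_i$. Then $|A_i|\le(2K)^{2e-i}|A|$, so (3) justifies each application.

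For a node $v$ of height $i$, define $d_v^\theta:A\to A_i$ from the top down. At the root it is the identity. The values $d^\theta_{v0}(z)$ and $d^\theta_{v1}(z)$ are the first two entries of $\psi^i_{\theta_i}(d_v^\theta(z))$.

Work in the cloud $\{Z,Z_v,Z_{v0},Z_{v1}\}$. Suppose that $Z\in A$ and $Z_v=d_v^\theta(Z)$, but $Z_{v'}\ne d^\theta_{v'}(Z)$ for a child $v'$. Then $\omega=(Z_{v0},Z_{v1},0,\dots,0)$ satisfies
$$h_{\theta_i}(\omega)\in A_i\qquad\text{and}\qquad\psi^i_{\theta_i}(h_{\theta_i}(\omega))\neq\omega.$$
The cloud $\{Z_{v0},Z_{v1}\}$ does not depend on $\theta_i$. By Lemma 6, the displayed event therefore has probability at most $\eta$ on average over $\theta_i$. Induction down the tree gives
$$\langle Z_v\ne d^\theta_v(Z)\rangle\le2e\eta\qquad\text{for every leaf }v. \tag{6}$$

For $u\in U_\tau$, let $\omega_u\in\Sigma^a$ be the block of decoded leaves in the position of $X_u$. It is a function of $\theta$ and $Z\in A$.

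**Step 2: the decoded blocks have the right hashes.** In the cloud $\{Z,Y_{u,t,i-1},X_{u,i},Y_{u,t,i}\}$, linearity gives
$$Y_{u,t,i}=Y_{u,t,i-1}+h_t(0,\dots,0,X_{u,i},0,\dots,0).$$
Start from $Y_{u,t,0}=0$ and apply (6) once for each $i$. For every $t\in\mathbb F_K\cup\{\star\}$ we obtain
$$\langle Y_{u,t}\ne h_t(\omega_u)\rangle\le\rho,\qquad\text{where }\rho=2ea\eta=2e/a. \tag{7}$$

**Step 3: the outer hashes determine the decoded blocks.** Let $\Omega\subseteq\Sigma^a$ be the set of all aligned blocks in the decoded leaf strings, over all $\theta$ and all $z\in A$. This set does not depend on $\xi$ or $\tau$, and $|\Omega|\le(2K)^{2e}|A|$.

By (3), Lemma 6 applies to the list $\bigcup_{t\in\mathbb F_K} h_t(\Omega)$. Let $\psi_t$ be the resulting maps, and set
$$\mathrm{Bad}_t=\{\omega\in\Omega:\psi_t(h_t(\omega))\ne\omega\}.$$
Every element of $\Sigma^a$ lies in at most $\eta K$ of these sets.

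Let $u\in U_\tau$ have height $j$. For each $t\in\mathbb F_K$, a union bound in the cloud $\{Z,Y_{u,t}\}$ gives
$$\langle\omega_u\in\mathrm{Bad}_{\xi_j}\rangle\le\langle Y_{u,t}\ne h_t(\omega_u)\rangle+\langle\omega_u\in\mathrm{Bad}_t\rangle+\mathbb E_\xi\Pr\big[\psi_t(Y_{u,t})\in\mathrm{Bad}_{\xi_j}\big].$$
The first term is at most $\rho$. The second is at most $\eta$ on average over $t$. The third is at most $\eta$ because, by (H3), the law of $Y_{u,t}$ does not depend on $\xi_j$. Hence
$$\langle\omega_u\in\mathrm{Bad}_{\xi_j}\rangle\le\rho+2\eta\le2\rho. \tag{8}$$

**Step 4: recovering an assignment.** Let $o$ be the outer root and $Y=Y_{o,\xi_{e+1}}$. In the cloud $\{Z,Y\}$, consider the following conditions, where $j$ denotes the height of $u$.

1. $Y=h_{\xi_{e+1}}(\omega_o)$.
2. For each $u\in U_\tau\setminus\{o\}$, the entry for $u$ in its parent's decoded block equals $h_{\xi_j}(\omega_u)$.
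3. For each $u\in U_\tau$, we have $\omega_u\notin\mathrm{Bad}_{\xi_j}$.
4. For each tested variable $u$, its recorded value is $h_\star(\omega_u)$.

We bound the failure of each condition in the sense of $\langle\cdot\rangle$. Condition 1 costs at most $\rho$, by (7). Condition 2 costs at most $2\rho$ per node, by (6) and (7), because the parent's entry equals $Y_{u,\xi_j}$ on every label that contains both. Condition 3 costs at most $2\rho$ per node, by (8). Condition 4 costs at most $\rho$ per node, by (7), because the recorded value equals $Y_{u,\star}$. The total is at most
$$5\rho|U_\tau|\le 50se(e+1)/3^e\le\varepsilon/2.$$

From $\xi$ and a value of $Y$, define an assignment to all variables as follows. Apply $\psi_{\xi_{e+1}}$ to $Y$, apply $\psi_{\xi_e}$ to each resulting entry, and continue down the outer tree. Finally, apply $h_\star$ to each bottom block. This rule does not depend on $\tau$.

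If $Z\in A$ and conditions 1–3 hold, the rule recovers $\omega_u$ at every $u\in U_\tau$. If condition 4 also holds, the assignment agrees with the recorded values and so passes $\tau$.

By (H3), for fixed $\xi$ the law of $Y$ is the same for all $\tau$. Every assignment passes at most an $\varepsilon/2$ fraction of the tests. Averaging over $\tau$ therefore bounds the left-hand side of (5) by $\varepsilon/2+\varepsilon/2$. ∎

### A.5 Proof of Lemma 4

First let $f\ge0$ be a vector on the original labels, and let $T\subseteq\mathcal M$ have at most $L=Q^{1-\varepsilon}$ elements. Set
$$f'=f-\Pi f+\|\Pi f\|\,R_0Q^3f^\circ.$$
This vector lies in $H$. It is nonnegative because every entry of $R_0Q^3f^\circ$ is at least one. Both the number of labels and $\|R_0Q^3f^\circ\|_1$ are at most $Q^{4+2\varepsilon}\le Q^5$. Hence $\|f'-f\|_1\le2Q^5\|\Pi f\|$, and Proposition 3(b) applied to $f'$ gives
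$$f(T)\le\varepsilon f(\mathcal M)+4Q^5\|\Pi f\|. \tag{9}$$

Now let $f$ and $T$ be as in the lemma, so that $|T|\le Q^{r-1}\le L^r$. A nonempty subset of $\mathcal M^r$ that meets every line in either zero or more than $L$ points has more than $L^r$ elements. This follows by induction on $r$: the subset has more than $L$ nonempty slices in the last coordinate, and each slice has the same property.

We can therefore exhaust $T$ by repeatedly choosing a line that contains between $1$ and $L$ remaining points and removing those points. No line is used twice, and at most $|T|$ lines are used. Apply (9) on each used line and sum. Each element of $\mathcal M^r$ lies on $r$ lines, so the first terms total at most $r\varepsilon f(\mathcal M^r)$. By Cauchy–Schwarz, the second terms total at most $4Q^5\sqrt{|T|}\,\|Bf\|$. ∎

### A.6 Proofs of Theorem 1 and Corollary 2

We need one elementary inequality. Let $u_1,\dots,u_D$ be the unit vertices of a regular simplex centered at the origin, so that distinct vertices have inner product $-1/(D-1)$. If $w$ has $j\ge1$ nonzero entries and sum $y$, then
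$$\Big\|\sum_iw_iu_i\Big\|^2=\frac{D}{D-1}\Big(\|w\|^2-\frac{y^2}D\Big)\ge y^2\Big(\frac1j-\frac1D\Big). \tag{10}$$

**Construction.** Fix a rational $\beta\in(0,\delta/8]$, and set $r=\lceil22/\delta\rceil$ and $\varepsilon=\beta/r$. Apply Proposition 3 and form the product of Section 2.3. There are at most $Q^{\varepsilon r}\le Q$ product clouds. Their sizes divide $R=R_0^rQ^3$, and $Q^r\le R\le Q^{r+4}$.

Let $D=Q^{16}$ and $D'=Q^{14}$. For a product label $b$ in a cloud $C$, let $D_b=D_C$ equal $D$ if $b$ is main and $D'$ otherwise. Take unit regular simplices $(u_{b,i})_{i\le D_b}$ in mutually orthogonal subspaces. With $B_b$ denoting column $b$ of $B$, define
$$v_b=\frac{\beta D'}{rD_b}\,B_b,\qquad x_{b,i}=\Big(\sqrt{1-\|v_b\|^2}\;u_{b,i},\ v_b\Big).$$
We have $\|v_b\|^2\le\beta$. The $x_{b,i}$ are unit vectors, and their Gram matrix is rational and computable in polynomial time.

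The ground set contains $R/|C|$ identical copies of the block $(x_{b,i})_{i\le D_b}$, for each $b\in C$. Set $k=\sum_CD_C\le Q^{17}$. Then $n=Rk$ and $Q^r\le n\le Q^{r+21}$. Our choice of $r$ gives
$$k\le n^\delta,\qquad n^{1-\delta}\le Q^{r-1}.$$
Points with non-main labels form at most a $QD'/D=1/Q\le\beta$ fraction of the ground set.

Each block sums to $(0,\beta D'B_b/r)$. If $f^\circ\in H$, the mean of the ground set is zero, because the vector of multiplicities $R/|C|$ restricts on each line to a multiple of $f^\circ$.

**Completeness.** Suppose that $G$ is 3-colorable. Then $f^\circ\in H$ by Proposition 3(a). Draw $r$ independent transversals from that proposition. Their product selects a uniform label in each product cloud. Its indicator restricts on each line to either zero or a valid transversal, so it lies in $\ker B$.

For each selected label, choose one copy of its block uniformly and independently, and put that copy into $S$. Then $|S|=k$, every point has inclusion probability $1/R=k/n$, and $\sum_{i\in S}x_i=0$. This distribution has variance zero.

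Its marginals of order at most $\ell$ are computable. The probability that $I\subseteq S$ is zero if $I$ meets two copies of one block. Otherwise it is the probability that all labels of $I$ are selected, multiplied by $|C|/R$ for each distinct label $b\in C$ of $I$. The selection probability is a product of $r$ numbers listed by Proposition 3. For every $G$, the reduction computes its table by this formula.

The reduction then checks that $f^\circ\in H$, that all $\bar c_i=k/n$, and that the table has value zero. These checks succeed when $G$ is 3-colorable. If one fails, the reduction outputs a fixed No instance: a unit regular simplex with $n\geq\delta^{-1/\delta}$ vertices, $k=1$, and $\bar c_I=1/n$ for all nonempty $I$. This table has value zero, and (10) with Jensen's inequality gives the No property.

**Soundness.** Suppose that $G$ is far and the checks succeed. Let $w\ge0$ have at most $m\le n^{1-\delta}$ nonzero entries, and let $W$ be its total weight on points with main labels. We claim that
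$$\Big\|\sum_iw_ix_i\Big\|^2\ge(1-6\beta)\frac{W^2}m. \tag{11}$$

Merge the weights of identical copies, which does not enlarge the support. Let $y_b$ be the total weight in block $b$, let $m_b$ be its number of nonzero weights, and set $f_b=y_b/D_b$. The second component of $\sum_i w_ix_i$ is $(\beta D'/r)Bf$. If its norm is at least $W/\sqrt m$, then (11) holds. We may thus assume that
$$\|Bf\|\le\frac{rW}{\beta D'\sqrt m}.$$

Let $T$ be the set of main labels with $m_b>\beta D$. Then $|T|\le m/(\beta D)\le Q^{r-1}$. Multiplying (2) by $D$ gives
$$y(T)\le\beta W+4Q^5D\sqrt{\frac m{\beta D}}\cdot\frac{rW}{\beta D'\sqrt m}=\Big(\beta+\frac{4r}{\beta^{3/2}Q}\Big)W\le2\beta W.$$

For a main label $b\notin T$ with $m_b\ge1$, we have $1/m_b-1/D\ge(1-\beta)/m_b$. Orthogonality of the simplices, (10) and Cauchy–Schwarz now give
$$\Big\|\sum_iw_ix_i\Big\|^2\ge(1-\beta)^2\sum_{\substack{b\in\mathcal M^r\setminus T\\ m_b\ge1}}\frac{y_b^2}{m_b}\ge(1-\beta)^2(1-2\beta)^2\frac{W^2}m.$$
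This proves (11).

For an $m$-point estimator, $\mathbb E[W]$ is the fraction of points with main labels, which is at least $1-\beta$. By (11) and Jensen's inequality, its variance is at least
$$\frac{(1-6\beta)(1-\beta)^2}{m}\ge\frac{1-\delta}{m}.$$
This proves Theorem 1. ∎

*Proof (Corollary 2).* Apply the reduction to a graph, and reject if one of its checks fails. Otherwise run the sampler for its polynomial time bound. Accept if it returns a nonzero $w\ge0$ with support size $m'\le n^{1-\delta}$ that violates (11) with $m'$ in place of $m$. A far graph is never accepted.

For a 3-colorable graph, consider the random variable
$$(1-6\beta)\frac{W^2}{m}-\Big\|\sum_iw_ix_i\Big\|^2.$$
Its expectation is at least $\delta/m$, and it is bounded above by $n^{O(1)}$. It is therefore positive with probability at least $n^{-O(1)}$. When it is positive we accept, since $m'\le m$. Polynomially many repetitions give an RP algorithm for gap 3-coloring, so $\mathrm{NP}=\mathrm{RP}$. ∎
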